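# Tight Size–Time Tradeoffs for Neuro-RAM in Spiking Neural Networks, and a Lower Bound Beyond VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-RAM is a stochastic spiking network that returns a requested bit of an $n$-bit input. Lynch, Musco and Parter built a $t$-round neuro-RAM with $O(n/t)$ auxiliary neurons for $t\le\sqrt n$. They proved that $\Omega(n/(t\log^2 n))$ neurons are necessary for error $1/(2n)$, and $\Omega(n/(t\log^3 n))$ for constant error.

We show that the optimal size is $\Theta(n/t+\sqrt n)$ whenever $\log n\le t\le 2^{\sqrt n}$, even for constant error. For faster networks we prove the lower bound $\Omega(n/(s\log s)^3)$, where $s=t\log^* n$. A constant-time neuro-RAM therefore needs $n/(\log^* n)^{3+o(1)}$ neurons. This bound also holds for threshold circuits of depth $t$, where it improves on Koiran's $\Omega(n/\log n)$ bound for small depths. Its proof uses the linearity of membrane potentials in the input, which the earlier VC dimension arguments discard.

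We also show that exact equality of two $n$-bit patterns can be tested with $O(\log n)$ auxiliary neurons in $O(\log n)$ rounds.

## 1 Introduction

The potential of one neuron can encode many input bits, but the neuron emits only one bit per round. We ask how quickly a small network can retrieve information held in its potentials.

**Spiking Neural Network (SNN) Model.** We use the model of Lynch, Musco and Parter [LMP17]. Computation is synchronous, and a neuron fires with probability equal to a sigmoid of its potential. Each neuron is either excitatory or inhibitory. The resources are the number $\ell$ of auxiliary neurons and the number $t$ of rounds.

### 1.1 The Neuro-RAM Problem

**Definition 1 (Indexing).** The input is $X=(x_1,\dots,x_n)\in\{0,1\}^n$ and an index $y\in[n]$, encoded by $\log n$ bits. The required output is $x_y$.

A network for this problem is a *neuro-RAM*. The construction of [LMP17] stores a bucket of input bits in each potential and decodes the selected bucket bit by bit. It uses $O(n/t)$ auxiliary neurons for $t\le\sqrt n$.

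**Relation to Prior Work.** Koiran [Koi96] showed that threshold circuits for indexing need $\Omega(n/\log n)$ gates. Unrolling gives $\Omega(n/(t\log n))$ for deterministic recurrent networks. For stochastic networks, [LMP17] obtained $\Omega(n/(t\log^2n))$ at error $1/(2n)$ and $\Omega(n/(t\log^3n))$ at error $1/3$. We know of no published improvement of these bounds.

These proofs regard the contribution of $X$ to each neuron as a freely programmable parameter, and bound the VC dimension of the resulting class. Related VC bounds are known for recurrent networks [KS98] and for autoregressive threshold functions [DMM26].

### 1.2 Our Contributions

#### 1.2.1 Lower Bounds for Neuro-RAM

**Theorem 2 (Lower Bound).** Suppose an SNN with $\ell$ auxiliary neurons solves indexing in $t$ rounds with probability at least $2/3$. Let $m=\ell+1$ and $s=t\log^*n$. Then

$$\text{(a) } m=\Omega\Big(\frac{n}{t+\log n}\Big),\qquad \text{(b) } m=\Omega\Big(\frac{n}{(s\log s)^3}\Big),\qquad \text{(c) } m=\Omega\Big(\frac{n}{\sqrt n+\log t}\Big).$$

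Parts (a) and (c) match the construction of [LMP17].

**Theorem 3 (Optimal Tradeoff).** For $\log n\le t\le2^{\sqrt n}$, the smallest $t$-round neuro-RAM has $\Theta(n/t+\sqrt n)$ auxiliary neurons. This holds for every required success probability between $2/3$ and $1-1/n$.

In this range, randomness saves at most a constant factor, and so does running for more than $\sqrt n$ rounds.

We do not determine the exact order outside this range. For $6\le t<\log n$, the remaining gap is at most $(\log n)^{2/3+o(1)}$. For constant $t\ge 6$, part (b) reduces it to $(\log^*n)^{3+o(1)}$.

#### 1.2.2 Beyond Programmable Parameters

If the contributions of $X$ to the potentials could be arbitrary functions of $X$, one round of $O(n/\log n)$ comparisons would suffice (Observation 10). Part (b) passes this barrier by using the fact that these functions are linear. It gives a new bound even for deterministic circuits.

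**Corollary 4 (Threshold Circuits).** A depth-$t$ circuit of linear threshold gates with arbitrary real weights that computes indexing has $\Omega(n/(s\log s)^3)$ gates, where $s=t\log^*n$.

This exceeds the bound of [Koi96] at all depths up to $(\log n)^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$.

#### 1.2.3 Application to Similarity Testing

The main application in [LMP17] distinguishes equal patterns from patterns at Hamming distance at least $\epsilon n$. It uses $O(\sqrt n\log n/\epsilon)$ auxiliary neurons and $O(\sqrt n)$ rounds. Section 5 decides exact equality with $O(\log n)$ neurons and rounds, at the price of larger weights.

## 2 Computational Model and Preliminaries

### 2.1 Network Structure

An SNN has input neurons, $\ell$ auxiliary neurons and, in this paper, one output neuron $z$. Synapses have real weights $w(v,u)$, and each non-input neuron has a bias $b(u)\ge0$. Inputs have no incoming synapses. The weights leaving a neuron are either all nonnegative (excitatory) or all nonpositive (inhibitory). The inputs and the output are excitatory.

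### 2.2 Network Dynamics

Let $u^r\in\{0,1\}$ indicate whether $u$ fires in round $r$. The inputs are held fixed, and all other neurons are silent in round $0$. Given the past, the non-input neurons fire independently in round $r\ge1$, with

$$\Pr[u^r=1]=\frac1{1+e^{-\operatorname{pot}(u,r)}},\qquad \operatorname{pot}(u,r)=\sum_v w(v,u)v^{r-1}-b(u).$$

We have absorbed the temperature parameter of [LMP17] into the weights and biases. A network solves a problem in $t$ rounds with probability $p$ if, on every input, $z^t$ is correct with probability at least $p$.

### 2.3 Additional Notation

We take $n$ to be a sufficiently large power of two. All implied constants are absolute. Logarithms are binary, and $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value at most $1$. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. The restriction of $X$ to $T\subseteq[n]$ is $X_T$.

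**Fact 5 (Standard Inequalities).**

1. (Fano) If a bit $x$ can be guessed from $S$ with error at most $\delta\le1/2$, then $H(x\mid S)\le h(\delta)$.
2. (Donsker–Varadhan) If $V,S$ take finitely many values and $V'$ is a copy of $V$ independent of $S$, then $\mathbb E f(V,S)\le I(V;S)+\log\mathbb E\,2^{f(V',S)}$ for every real function $f$.
3. (McDiarmid [McD89]) Suppose a function $f$ of $N$ independent variables changes by at most $1$ when one variable changes. For $u\ge0$, each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $e^{-2u^2/N}$.

## 3 Neuro-RAM Network

The upper bound is the successive decoding scheme of [LMP17]. We give a short version that covers all the running times we need.

**Theorem 6 (after [LMP17]).** For every $t\ge6$, an SNN with $O(n/t+\sqrt n)$ auxiliary neurons solves indexing in $t$ rounds with probability $1-1/n$.

*Proof.* We specify each neuron by a rule: it fires when an integer linear form in the previous round's states is at least an integer $b\ge1$. Inputs have nonnegative coefficients. To implement such rules, make an excitatory and an inhibitory copy of each auxiliary neuron and use the bias $b-1/2$. Then scale all weights and biases until, with probability $1-1/n$, every rule is obeyed for $t$ rounds.

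Let $k$ be the largest power of two not exceeding $\min\{(t-4)/2,\sqrt n\}$. Split $X$ into $n/k$ buckets. Bucket $i$ has bits $x_{i,1},\dots,x_{i,k}$ and value $v_i=\sum_j2^{k-j}x_{i,j}$. Assume first that $X\neq0$.

**Clock.** Neuron $c_1$ computes the OR of $X$, and $c_r$ copies $c_{r-1}$ for $2\le r\le2k+2$. The difference $a_r=c_r-c_{r+1}$ is $1$ in round $r$ and $0$ otherwise.

**Selection.** Relay neurons copy the index bits. There is a neuron $g_i$ for each bucket and a neuron $f_j$ for each position in a bucket. Each tests whether $c_1$ fires and the relevant relays match its own bit pattern. Such a conjunction is a rule of the allowed form. From round $2$ on, exactly the selected $g_i$ and $f_j$ fire.

**Decoding.** Neurons $e_i$ and $d_j$ have the rules

$$e_i:\quad 2^kg_i+v_i-\sum_{j=1}^k2^{k-j}(d_j+a_{2j})\ge2^k,\qquad\qquad d_j:\quad 2d_j+a_{2j+1}+\sum_ie_i\ge2.$$

Only the selected $e_i$ can fire. So $d_j$ is silent before round $2j+2$, and from then on equals the state of $e_i$ in round $2j+1$. By induction on $j$, this state is $1$ exactly when $\sum_{j'\ge j}2^{k-j'}x_{i,j'}\ge2^{k-j}$, that is, when $x_{i,j}=1$.

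Two further layers compute $z=\bigvee_j(d_j\wedge f_j)$, which is correct from round $2k+4$ on. If $X=0$, no $f_j$ fires and $z$ stays silent. The size is $O(n/k+k+\log n)$. ∎

## 4 Lower Bounds for Neuro-RAM in Spiking Networks

### 4.1 High Level Approach and Intuition

Once the noise is fixed, a network learns about $X$ only by comparing $m$ fixed linear forms with thresholds. The thresholds depend on $y$. We aim to replace these $n$ different computations by one observation of $X$ that has low entropy and still reveals most of $X$.

**Many rounds.** An observer who does not know $y$ runs a binary search on every form. The network can be ahead of the observer by luck, or by using information that the observer lacks. We show that the observer catches up after $O(t+\log m)$ steps per form.

**Few rounds.** The term $\log m$ comes from the rare thresholds that fall very close to their forms. We would like to spend extra precision only on those forms, but which forms they are depends on $y$. By linearity, a block of input bits acts as a random shift of all thresholds. We use this shift to enclose the close comparisons in a small random set whose distribution does not depend on $y$. After $\log^*n$ repetitions with fresh blocks, the set is empty.

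### 4.2 Reduction to Comparison Schemes

**Definition 7 (Comparison Scheme).** An $(m,t)$-*scheme* consists of functions $\theta_1,\dots,\theta_m:\{0,1\}^n\to\mathbb R$ and a deterministic *reader* for each $y\in[n]$. In each of $t$ rounds, the reader chooses thresholds $\tau_1,\dots,\tau_m$ based on its earlier answers, and learns for each $i$ whether $\theta_i(X)\ge\tau_i$. It then guesses $x_y$, with error at most $1/3$ for uniform $X$. The scheme is *linear* if $\theta_i(X)=\sum_jw_{ij}x_j$ for real numbers $w_{ij}$.

**Lemma 8 (Conversion to a Scheme).** An SNN as in Theorem 2 yields a linear $(\ell+1,t)$-scheme. A depth-$t$ threshold circuit for indexing with $m$ gates yields a linear $(m,t)$-scheme.

*Proof.* Let $\theta_i(X)$ be the contribution of $X$ to the potential of the $i$th non-input neuron. As in [LMP17], we may let this neuron fire in round $r$ exactly when its potential is at least $\xi_{i,r}$, where the $\xi_{i,r}$ are independent logistic variables. For each $y$, fix values of these variables for which the error over uniform $X$ is at most $1/3$. Each firing decision now compares $\theta_i(X)$ with a number determined by $y$ and earlier decisions.

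For a circuit, the reader evaluates the gates of depth $r$ in round $r$. ∎

In Sections 4.3 and 4.4, $X$ is uniformly random.

### 4.3 Lower Bound for General Schemes

**Lemma 9.** Every $(m,t)$-scheme has $m=\Omega(n/(t+\log n))$.

*Proof.* We may assume $m\le n$. The observer works in *sweeps*. A sweep treats $i=1,\dots,m$ in order. It takes a median of $\theta_i(X)$ conditioned on everything revealed so far, and reveals whether $\theta_i(X)$ is below, equal to or above it. Let $S_j$ be the outcome of the first $j$ sweeps. Then $H(S_j)\le jm\log3$.

Call a threshold $\tau$ for $\theta_i$ *open after $j$ sweeps* if, in each of them, $\tau$ and $\theta_i(X)$ were strictly on the same side of the median. This is determined by $\tau$ and $S_j$. If $\tau$ is not open, then $S_j$ determines whether $\theta_i(X)\ge\tau$.

Fix a reader. Let $V_r$ be its answers in the first $r$ rounds, and put $p_{r,j}=H(V_r\mid S_j)$. We claim that

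$$p_{r,j}\le m\,6^r(0.8)^j\qquad\text{for all }j\ge0.\tag{1}$$

This is clear for $r=0$. Assume it for $r$. Let $R_j$ count the thresholds of round $r+1$ that are open after $j$ sweeps. These thresholds are functions of $V_r$, so

$$p_{r+1,j}\le p_{r,j}+\mathbb ER_j.\tag{2}$$

Condition on a value of $S_j$ and consider a *fixed* vector of thresholds. An open threshold survives the next sweep with probability at most $1/2$, conditioned on all that is revealed before its turn. For fixed thresholds we therefore have $\mathbb E\,2^{R_{j+1}}\le(3/2)^{R_j}\le2^{0.6R_j}$.

Apply Fact 5(2) to $R_{j+1}-0.6R_j$, viewed as a function of $(V_r,S_{j+1})$, and average over $S_j$. For the reader's actual thresholds this gives

$$\mathbb ER_{j+1}\le0.6\,\mathbb ER_j+I(V_r;S_{j+1}\mid S_j)\le0.6\,\mathbb ER_j+p_{r,j}.$$

Since $R_0=m$, induction on $j$ yields $\mathbb ER_j\le5m6^r(0.8)^j$. With (2), this proves (1) for $r+1$.

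Choose $J=O(t+\log n)$ with $m6^t(0.8)^J\le0.01$. For every $y$, applying (1) to its reader gives

$$H(x_y\mid S_J)\le H(x_y\mid V_t)+H(V_t\mid S_J)\le h(1/3)+0.01<0.93.$$

The variable $S_J$ does not depend on $y$. Hence $n-Jm\log3\le H(X\mid S_J)\le0.93n$. ∎

The term $\log n$ is necessary for general schemes. The following example is in the spirit of Maass's networks of superlinear VC dimension [Maa94].

**Observation 10.** There are nonlinear $(m,1)$-schemes with $m=O(n/\log n)$.

*Proof.* Let $B$ be the least power of two with $\frac12B^2\log B\ge n$. Read $X$ as at most $B^2/2$ symbols from $[B]$, padding the last one if needed. Provide $B$ slots for each symbol value. By a Chernoff bound, with probability $1-o(1)$ no value occurs more than $B$ times. In that case, give each position $j\ge1$ its own slot among those of its symbol, and let the function of that slot equal $j$. Unused slots have value $0$.

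Take two copies of every function. Comparing them with $j$ and $j+1$ locates the slot of position $j$, and so reveals its symbol. Here $m=2B^2$. ∎

### 4.4 Lower Bound for Linear Schemes

**Lemma 11.** Every linear $(m,t)$-scheme has $m=\Omega(n/(s\log s)^3)$, where $s=t\log^*n$.

We prove this in the rest of the subsection. By Lemma 9, we may assume that $t<\log n$, and then that $m\ge\log n$. Put

$$K=s+1,\qquad N=\lfloor n/K\rfloor,\qquad d=N/m.$$

It suffices to prove $d=O(s^2\log^3s)$, so we may also assume that $d$ exceeds a large absolute constant.

**Resolutions and cells.** Rescale each form so that $\sum_j|w_{ij}|<1$. For $x\in\{0,1\}^T$, write $\theta_i(x)=\sum_{j\in T}w_{ij}x_j$. The *level-$a$ intervals* divide $[-1,1)$ into $2^a$ equal half-open intervals. Choose $A$ so large that distinct subset sums of any one form lie in distinct level-$A$ intervals. None of our bounds depends on $A$.

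A *resolution* is a vector $\sigma\in\{0,\dots,A\}^m$. Resolutions are ordered coordinatewise. Let $C_\sigma(x)$ list, for each $i$, the level-$\sigma_i$ interval containing $\theta_i(x)$. The nonempty fibers of $C_\sigma$ in $\{0,1\}^T$ are the *$\sigma$-cells*. Define

$$\Gamma_T(\sigma)=H(C_\sigma(X_T)),\qquad \iota_T(x,\sigma)=-\log\Pr[C_\sigma(X_T)=C_\sigma(x)].$$

Thus $\mathbb E\,\iota_T(X_T,\sigma)=\Gamma_T(\sigma)$ for fixed $\sigma$.

Divide $[KN]$ into $N$ groups of size $K$. The *cost* $\Gamma(\sigma)$ is the average of $\Gamma_T(\sigma)$ over all sets $T$ containing exactly one index from each group. It is nondecreasing, with $\Gamma(0)=0$ and $\Gamma\le N$. Its increments are averages of conditional entropies, which gives two more properties:

- Raising one coordinate by one increases $\Gamma$ by at most $1$.
- (*Diminishing returns.*) The increase caused by raising coordinate $i$ from $a$ to $b$ is nonincreasing in the other coordinates.

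The next two lemmas are proved in Appendix A. The first provides blocks that behave alike at all resolutions simultaneously.

**Lemma 12 (Balanced Blocks).** There are disjoint *blocks* $T_1,\dots,T_K\subseteq[n]$ of size $N$, and a number $\eta=O(Nd^{-1/2}\log^{3/2}d)$, such that every block $T$ satisfies

$$\max_\sigma\big(\Gamma_T(\sigma)-\Gamma(\sigma)\big)\le\eta,\qquad\mathbb E\max_\sigma\big(\Gamma(\sigma)-\iota_T(X_T,\sigma)\big)\le\eta.$$

The second says that a small increase in cost makes a block's contribution to most forms unpredictable.

**Lemma 13 (Unpredictable Digits).** Let $T$ be a block, $\sigma$ a resolution, $L\subseteq[m]$, and $q\ge2^{16}$ an integer. The $\sigma$-cells of $\{0,1\}^T$ can be subdivided into *parts*, each equipped with

- a resolution $\sigma'\ge\sigma$,
- a subset $D$ of $L^\circ=\{i\in L:\sigma'_i<A\}$,
- for each $i\in L^\circ$, a *digit* $U_i(x)$ that depends only on the level-$\sigma'_i$ interval containing $\theta_i(x)$,

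so that the following hold.

1. Let $Z$ be uniform on a part, and let $i\in L^\circ\setminus D$. Conditioned on any possible values of the digits $U_j(Z)$ with $j<i$, each value of $U_i(Z)$ has probability at most $2q^{-1/2}$.
2. For the part containing a uniform point of $\{0,1\}^T$,
$$\mathbb E|D|\le4q^{-1/8}|L|,\qquad\mathbb E\,\Gamma(\sigma')\le\Gamma(\sigma)+4\eta+3+5|L|\log q.$$

Fix one such subdivision for every $(T,\sigma,L,q)$.

**The reference chain.** We now define a random process that involves no reader. Its state is a pair $(\sigma,L)$, where $L$ will contain the forms whose comparisons are still undecided. Initially $\sigma=0$. There are $t$ rounds of $\log^*n$ phases each, and the phases are numbered $k=1,\dots,s$. Every round starts by resetting $L$ to $[m]$.

Let $\kappa=8\log(10^4K)$. If $L=\emptyset$, phase $k$ leaves the state unchanged. Otherwise it does the following.

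1. Set $q=2^{\lceil\kappa m/|L|\rceil}$ and take the subdivision for $(T_k,\sigma,L,q)$.
2. Draw a fresh uniform point of $\{0,1\}^{T_k}$. Read $\sigma'$, $L^\circ$ and $D$ from its part.
3. Form $L'$ by adding to $D$ each element of $L^\circ\setminus D$ independently with probability $q^{-1/8}$.
4. Move to the state $(\sigma',L')$.

The chain *fails* if some round ends with $L\ne\emptyset$. Let $\bar\sigma$ be its final resolution.

**Lemma 14 (Cost of the Chain).** The chain fails with probability at most $0.001$, and $\mathbb E\,\Gamma(\bar\sigma)=O(s(\eta+m\log K))$.

*Proof.* Consider a phase with $L\ne\emptyset$, and let $a=m/|L|\ge1$. By Lemma 13, $\mathbb E|L'|\le5m2^{-\kappa a/8}$. Markov's inequality gives

$$\Pr\big[|L'|>m2^{-a}\big]\le5\Big(\frac2{10^4K}\Big)^a\le\frac1{1000K}.$$

With probability at least $0.999$, this happens in no phase. Every phase then takes $m/|L|$ from $a$ to at least $2^a$. After $\log^*n$ phases, $|L|\le m/n<1$.

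For the cost, sum Lemma 13(2) over the phases and use $|L|\log q\le(\kappa+1)m$. ∎

The key step is that this one chain can simulate every reader.

**Lemma 15 (Simulation).** Let $\bar\sigma$ be drawn from the reference chain independently of $X_{T_K}$. Then for every $y\in T_K$,

$$H\big(x_y\mid\bar\sigma,\,C_{\bar\sigma}(X_{T_K})\big)\le0.93.$$

*Proof.* Fix $y$. We couple the chain with $X$ and the reader for $y$, using independent auxiliary coins. After phase $k$, call $X_{T_{k+1}},\dots,X_{T_K}$ the *unused blocks*. Let $\mathcal F_k$ consist of all bits of $X$ outside the unused blocks, all states and coins so far, and the cell of each unused block at the current resolution. We maintain three invariants.

- **(I1)** The sequence of states so far is distributed as in the reference chain and is independent of the unused blocks.
- **(I2)** Given $\mathcal F_k$, the unused blocks are independent and uniform on their cells.
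- **(I3)** If the chain has not failed, $\mathcal F_k$ determines the reader's answers in all finished rounds, and its answers for $i\notin L$ in the round in progress.

They hold for $k=0$. They are preserved by resetting $L$ and by phases with $L=\emptyset$.

Consider a phase $k$ with $L\neq\emptyset$. If the chain has not failed, let $\tau_i$ be the reader's thresholds for this round. Otherwise let $\tau_i=0$. By (I3), $\mathcal F_{k-1}$ determines these numbers. Put $Z=X_{T_k}$ and $V=(X_{T_{k+1}},\dots,X_{T_K})$. Use $Z$ as the point in step 2 of the chain, and let $F$ be its part. Given $(\mathcal F_{k-1},V,F)$, the point $Z$ is uniform on $F$, by (I2) and because $F$ lies in one $\sigma$-cell.

*Undecided comparisons.* Reveal the $\sigma'$-cells of the blocks in $V$. Let $i\in L^\circ\setminus D$, and let $\delta$ be the length of a level-$\sigma'_i$ interval. By linearity, $\theta_i(X)-\theta_i(Z)$ now lies in a known interval of length at most $(K-1)\delta$. So the level-$\sigma'_i$ interval containing $\theta_i(Z)$ decides whether $\theta_i(X)\ge\tau_i$, unless it is one of at most $K$ known intervals. Let $W_i$ be the set of digits of these exceptional intervals.

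*Choosing $L'$.* Start with $L'=D$ and treat $i\in L^\circ\setminus D$ in increasing order. Let $p_i$ be the probability that $U_i\in W_i$ for a uniform point of $F$, conditioned on its earlier digits agreeing with those of $Z$. By Lemma 13(1) and $q\ge(10^4K)^8$,

$$p_i\le2Kq^{-1/2}\le q^{-1/8}.$$

If $U_i(Z)\in W_i$, add $i$ to $L'$. Otherwise add it with probability $(q^{-1/8}-p_i)/(1-p_i)$, using a fresh coin.

*Checking (I1).* Conditioned on $\mathcal F_{k-1}$, $V$, $F$ and all earlier digits and coins, $i$ is added with probability exactly $q^{-1/8}$. So given $(\mathcal F_{k-1},V,F)$, the set $L'$ is distributed as in step 3. Also, by (I1) for $k-1$, the point $Z$ is uniform on its cube given $V$ and the earlier states. Hence, given $V$ and the earlier states, the new state follows the transition law of the chain. This proves (I1).

*Checking (I2).* Given $\mathcal F_{k-1}$, the variable $V$ is independent of $Z$ and the new coins. Condition on these as well, which fixes $\sigma'$. The only further information in $\mathcal F_k$ is the list of $\sigma'$-cells of the blocks in $V$, because $L'$ is now a function of that list. This proves (I2).

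*Checking (I3).* Answers that were determined remain so, since $\mathcal F_k$ determines $\mathcal F_{k-1}$. If $i\in L^\circ\setminus L'$, then $U_i(Z)\notin W_i$, so the comparison is decided. If $i\in L\setminus L^\circ$, then $\sigma'_i=A$, so $\mathcal F_k$ determines $\theta_i(X)$ exactly. This proves (I3).

By (I1), (I3) and Lemma 14, $x_y$ can be guessed from $\mathcal F_s$ with error at most $1/3+0.001$. Hence $H(x_y\mid\mathcal F_s)\le h(0.335)<0.93$. By (I2), this entropy equals $H(x_y\mid\bar\sigma,C_{\bar\sigma}(X_{T_K}))$. By (I1), the pair $(\bar\sigma,X_{T_K})$ has the joint distribution in the statement. ∎

*Proof of Lemma 11.* The distribution in Lemma 15 is the same for all $y\in T_K$. Summing over $y$ gives

$$N-\mathbb E\,\Gamma_{T_K}(\bar\sigma)=H\big(X_{T_K}\mid\bar\sigma,C_{\bar\sigma}(X_{T_K})\big)\le0.93N.$$

By Lemmas 12 and 14, $0.07N\le\eta+O(s(\eta+m\log K))$. Dividing by $N$, we obtain

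$$\frac{s\log^{3/2}d}{\sqrt d}+\frac{s\log s}{d}=\Omega(1).$$

Thus $d=O(s^2\log^3s)$, and $m=N/d=\Omega(n/(s\log s)^3)$. ∎

### 4.5 Lower Bound for Long Computations

For deterministic networks, counting thresholds gives a bound independent of $t$, as in [KS98]. A stochastic network can also estimate a potential by repeated sampling, so we count approximate firing probabilities instead.

**Lemma 16.** An SNN as in Theorem 2 satisfies $2^n\le(4mtn2^m+1)^m$.

*Proof.* Let $p_i(X,y,v)$ be the firing probability of the $i$th non-input neuron when the previous state of the non-input neurons is $v\in\{0,1\}^m$. Put

$$\Phi_i(X)=\sum_{y,v}p_i(X,y,v)\in[0,n2^m].$$

Every summand is a nondecreasing function of the same number $\theta_i(X)$. So when $X$ is replaced by $X'$, each summand changes by at most $|\Phi_i(X)-\Phi_i(X')|$.

Suppose $\lfloor4mt\Phi_i(X)\rfloor=\lfloor4mt\Phi_i(X')\rfloor$ for all $i$. For any $y$, couple the $mt$ firing decisions on $(X,y)$ and $(X',y)$. The two runs differ with probability at most $1/4$. If $x_y\ne x'_y$, however, their output probabilities differ by at least $1/3$. Hence $X=X'$, so these $m$ integers determine $X$. ∎

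*Proof of Theorems 2 and 3 and Corollary 4.* Theorem 2(a), Theorem 2(b) and Corollary 4 follow from Lemmas 8, 9 and 11. Theorem 2(c) is immediate if $m\ge\sqrt n$. Otherwise Lemma 16 gives $n=O(m(\sqrt n+\log t))$.

For $\log n\le t\le2^{\sqrt n}$, parts (a) and (c) give $\ell=\Omega(n/t+\sqrt n)$, which matches Theorem 6. ∎

## 5 Application to Similarity Testing

Equality would be easy to test if inputs could have negative weights. It was noted in [LMP17] that simulating such weights directly takes $\Theta(n)$ neurons, and that a sublinear exact tester appeared difficult to design. We make all input weights positive by adding a common constant, and then subtract that constant times the number of firing inputs. This number can be decoded from a potential as in Section 3; see also [HMP20, Lemma 12].

**Theorem 17 (Exact Equality).** An SNN with $O(\log n)$ auxiliary neurons decides whether $X,X'\in\{0,1\}^n$ differ, in $2\log n+6$ rounds with probability $1-1/n$.

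*Proof.* Use the clock and decoder of Theorem 6 on $X'$ with a single bucket. Take $k=\log n+1$, $v_1=\sum_jx'_j$ and $g_1=c_1$. The decoding argument applies to the binary digits of any integer $0\le v_1<2^k$. So from round $2k+2$ on, $\sum_j2^{k-j}d_j=\sum_jx'_j$. This also holds when $X'=0$, since the decoder then stays silent.

Add a neuron with the rule

$$\sum_{j=1}^n2^{j-1}x_j+\sum_{j=1}^n(2^n-2^{j-1})x'_j-2^n\sum_{j=1}^k2^{k-j}d_j\ge1.$$

All its input weights are positive. From round $2k+3$ on, it fires exactly when $\sum_j2^{j-1}(x_j-x'_j)>0$. Build a second copy with $X$ and $X'$ exchanged, and let $z$ compute the OR of the two comparisons. Implement the rules as in Theorem 6. ∎

The weights here are $2^{O(n)}$, compared with $2^{O(\sqrt n)}$ in the approximate tester of [LMP17].

## A Deferred Proofs for the Lower Bound

### A.1 Proof of Lemma 12

**Step 1: A small net of resolutions.** We construct a family $\mathcal B$ of at most $\binom{N+m}m$ pairs $(\sigma^-,\sigma^+)$ such that every resolution $\sigma$ has a pair with

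$$\sigma^-\le\sigma\le\sigma^+,\qquad\Gamma(\sigma^+)\le\Gamma(\sigma^-)+m.\tag{3}$$

Given $\sigma$, define successively for $i=1,\dots,m$

$$f_i(a)=\Gamma(\sigma^-_1,\dots,\sigma^-_{i-1},a,0,\dots,0)-\Gamma(\sigma^-_1,\dots,\sigma^-_{i-1},0,\dots,0).$$

Let $k_i=\lfloor f_i(\sigma_i)\rfloor$. Let $\sigma^-_i$ and $\sigma^+_i$ be the least and greatest $a$ with $\lfloor f_i(a)\rfloor=k_i$.

The nonnegative integers $k_1,\dots,k_m$ determine the pair, and $\sum_ik_i\le\Gamma(\sigma^-)\le N$. This bounds $|\mathcal B|$. Now pass from $\sigma^-$ to $\sigma^+$ one coordinate at a time. By diminishing returns, coordinate $i$ adds at most $f_i(\sigma_i^+)-f_i(\sigma_i^-)<1$ to the cost. This proves (3).

Put $\beta=\ln\big(8n\binom{N+m}m\big)$. Since $m\ge\log n$, we have $\beta=O(m\log d)$.

**Step 2: Choosing the blocks.** Independently in each group, assign the $K$ indices to the $K$ blocks by a uniformly random bijection. Each block then consists of $N$ independent choices, one from each group.

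We apply McDiarmid's inequality to a smoothed version of $\Gamma_T(\sigma)$. For each $i$, extend the level-$\sigma_i$ intervals periodically to $\mathbb R$, and shift them by an independent offset that is uniform over one period. Let $\tilde\Gamma_T(\sigma)$ be the entropy of the list of shifted intervals containing the numbers $\theta_i(X_T)$, averaged over the offsets. An interval of either grid meets at most two intervals of the other, so $|\tilde\Gamma_T(\sigma)-\Gamma_T(\sigma)|\le m$.

The averaged entropy is unchanged when constants are added to the forms. For $j\notin T$, conditioning on $x_j$ therefore gives

$$\tilde\Gamma_T(\sigma)\le\tilde\Gamma_{T\cup\{j\}}(\sigma)\le\tilde\Gamma_T(\sigma)+1.$$

Hence exchanging one index of $T$ changes $\tilde\Gamma_T(\sigma)$ by at most $1$. By Fact 5(3), a given block $T$ and resolution $\sigma$ satisfy

$$|\Gamma_T(\sigma)-\Gamma(\sigma)|\le\eta_1:=2m+\sqrt{N\beta}\tag{4}$$

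except with probability $2e^{-2\beta}$. Since $4K|\mathcal B|e^{-2\beta}<1$, we can fix the blocks so that (4) holds for every block and both members of every pair in $\mathcal B$. For arbitrary $\sigma$, (3) then gives

$$\Gamma_T(\sigma)\le\Gamma_T(\sigma^+)\le\Gamma(\sigma)+m+\eta_1.\tag{5}$$

**Step 3: Few points lie in unusually large cells.** This is a blowing-up argument in the sense of [AGK76]. Let $\alpha=\sqrt{\beta/(2N)}$, which is at most $1/2$ because $d$ is large. Let $\eta_2=m+N(h(\alpha)+\alpha)$. Fix a block $T$ and a resolution $\sigma$. We claim that

$$G=\{x:\iota_T(x,\sigma)\le\Gamma_T(\sigma)-\eta_2-1\}$$

has density less than $e^{-\beta}$ in $\{0,1\}^T$.

Suppose not. Let $Z=X_T$, and let $Z'$ be a point of $G$ nearest to $Z$ in Hamming distance. This distance is zero with probability at least $e^{-\beta}$, so by Fact 5(3) its mean is at most $\alpha N$. Subadditivity of entropy and concavity of $h$ give $H(Z-Z')\le N(h(\alpha)+\alpha)$.

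Every cell meeting $G$ has density at least $2^{-(\Gamma_T(\sigma)-\eta_2-1)}$. Counting these cells gives $H(C_\sigma(Z'))\le\Gamma_T(\sigma)-\eta_2-1$.

By linearity, $C_\sigma(Z')$ and $Z-Z'$ together leave at most two possibilities for each entry of $C_\sigma(Z)$. Therefore

$$\Gamma_T(\sigma)\le H(C_\sigma(Z'))+H(Z-Z')+m\le\Gamma_T(\sigma)-1,$$

a contradiction. This proves the claim.

Apply the claim to each $\sigma^-$ occurring in $\mathcal B$, and use (3) and (4). Except with probability $1/(8n)$, all resolutions $\sigma$ simultaneously satisfy

$$\iota_T(X_T,\sigma)\ge\iota_T(X_T,\sigma^-)\ge\Gamma(\sigma)-m-\eta_1-\eta_2-1.$$

On the exceptional event we still have $\Gamma(\sigma)-\iota_T(X_T,\sigma)\le N$. Together with (5), this proves the lemma with

$$\eta=m+\eta_1+\eta_2+2=O(Nd^{-1/2}\log^{3/2}d).\qquad∎$$

### A.2 Proof of Lemma 13

**Step 1: Removing concentrated pieces.** We adapt the density-restoring partitions of [GPW17], with $\Gamma$ in place of the number of fixed coordinates. Treat each $\sigma$-cell $Q$ separately, starting with $Q'=Q$. While $Q'\ne\emptyset$, choose $\sigma^*\ge\sigma$ and a $\sigma^*$-cell $B$ that maximize

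$$|B\cap Q'|\cdot2^{\Gamma(\sigma^*)/2},$$

and remove the *piece* $P=B\cap Q'$ from $Q'$.

By maximality, for every $\sigma''\ge\sigma^*$ and every $\sigma''$-cell $B''$,

$$|B''\cap P|\le2^{-(\Gamma(\sigma'')-\Gamma(\sigma^*))/2}\,|P|.\tag{6}$$

Comparison with the choice $(\sigma,Q)$ gives $|B|\ge|Q'|2^{-(\Gamma(\sigma^*)-\Gamma(\sigma))/2}$, where $Q'$ is the remainder just before $P$ is removed. So every $x\in P$ satisfies

$$\iota_T(x,\sigma^*)-\iota_T(x,\sigma)=\log\frac{|Q|}{|B|}\le\log\frac{|Q|}{|Q'|}+\frac{\Gamma(\sigma^*)-\Gamma(\sigma)}2.\tag{7}$$

Ordering the points of $Q$ by time of removal shows that the average of $\log(|Q|/|Q'|)$ over $Q$ is at most $|Q|^{-1}\sum_{j=1}^{|Q|}\log(|Q|/j)\le\log e$.

Average (7) over the whole cube. By Lemma 12, the left side has mean at least $\mathbb E\,\Gamma(\sigma^*)-\Gamma(\sigma)-2\eta$. Hence

$$\mathbb E\,\Gamma(\sigma^*)\le\Gamma(\sigma)+4\eta+3.\tag{8}$$

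From now on, fix a piece $P$ and let $Z$ be uniform on it.

**Step 2: Choosing $\sigma'$.** Start from $\sigma^*$ and treat $i\in L$ in increasing order. Raise coordinate $i$, one level at a time, until this has increased $\Gamma$ by at least $4\log q$ or the coordinate equals $A$. Call the result $\sigma'$. Each coordinate adds at most $4\log q+1\le5\log q$. With (8), this proves the cost bound of the lemma.

Let $u=|L^\circ|$, and relabel $L^\circ$ as $\{1,\dots,u\}$, preserving its order. Let $J_i$ be the level-$\sigma'_i$ interval containing $\theta_i(Z)$. For $R\subseteq L^\circ$, raising only the coordinates in $R$ from $\sigma^*$ to $\sigma'$ increases $\Gamma$ by at least $4|R|\log q$, by diminishing returns. Since $P$ lies in one $\sigma^*$-cell, (6) shows that every value of $(J_i)_{i\in R}$ has probability at most $q^{-2|R|}$.

**Step 3: Choosing the digits.** Let $U_i=\phi_i(J_i)$, where the $\phi_i$ are independent uniformly random maps from intervals to $[q]$. We bound the collision probability of $U=(U_1,\dots,U_u)$, as in the leftover hash lemma [ILL89]. Let $J'$ be an independent copy of $J$. Averaged over the maps, the collision probability is at most

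$$\mathbb E\prod_{i=1}^u\big(\mathbf 1[J_i=J'_i]+q^{-1}\big)\le\sum_{R\subseteq[u]}q^{-2|R|}q^{-(u-|R|)}=q^{-u}(1+1/q)^u.$$

Fix maps that achieve this bound. Entropy is at least the negative logarithm of the collision probability, so

$$H(U)\ge u\log q-2u/q.\tag{9}$$

**Step 4: Choosing $D$.** We work backwards through the digits, as in the regularization of trees in [Bou10]. For $i=u,\dots,1$, define a bit $D_i$ as a function of $(U_{\le i},D_{>i})$ as follows. Condition on $(U_{<i},D_{>i})$, and call a value of $U_i$ *heavy* if its conditional probability exceeds $q^{-1/2}$. If the heavy values have total probability at least $1/2$, set $D_i=1$. Otherwise set $D_i=1$ exactly when $U_i$ is heavy.

Let $D=\{i:D_i=1\}$. The parts of the lemma are obtained by splitting each piece according to the value of $D$.

Because of the backward order, $D_{<i}$ is a function of $(U_{<i},D_{\ge i})$. So conditioning on $(U_{<i},D)$ is the same as conditioning on $(U_{<i},D_{\ge i})$. Under this conditioning there are two cases.

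- If $D_i=0$, we have restricted to the values that are not heavy, whose total probability exceeded $1/2$. Each now has probability at most $2q^{-1/2}$. This proves assertion 1 of the lemma.
- If $D_i=1$, then with probability at least $1/2$ the digit is one of at most $\sqrt q$ heavy values. Its entropy is thus at most $1+\frac34\log q$.

The chain rule now gives

$$H(U)\le H(D)+u\log q-\big(\tfrac14\log q-1\big)\,\mathbb E|D|.\tag{10}$$

To bound $H(D)$, use its cross-entropy with the distribution that gives each $R\subseteq[u]$ probability $q^{-|R|/8}(1+q^{-1/8})^{-u}$. This yields

$$H(D)\le\tfrac18\log q\cdot\mathbb E|D|+2uq^{-1/8}.\tag{11}$$

Combining (9), (10) and (11), we get $(\frac18\log q-1)\,\mathbb E|D|\le4uq^{-1/8}$. Since $q\ge2^{16}$ and $u\le|L|$, it follows that $\mathbb E|D|\le4q^{-1/8}|L|$ on every piece, and hence on the whole cube. This completes the proof of assertion 2. ∎
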